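\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\lbar}{\overline{\lambda}}

\title{\LARGE \bf Accelerating Safe Pricing with Finitely Many Overloads:\\ A Dichotomy for Network Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often the capacity constraints of a network must be violated for a pricing algorithm to converge quickly. Users have private, strongly concave utilities, and a coordinator posts link prices and observes the resulting loads. We show that an algorithm that never overloads the network cannot have worst-case suboptimality below order $1/T$ after $T$ rounds. On every network with a binary routing matrix, however, finitely many overloads buy any polynomial rate. With $r$ routes, our algorithm, the route sweep method (RSM), attains ${\cal O}(1/T^k)$ with at most $r(k-1)$ overloads, however large $T$ is. This count is the best possible in terms of $r$. In contrast, on a two-link network with coefficients in $\{0,1,2\}$, no finite number of overloads improves on $1/T$. For nonnegative matrices with a local user on each link, we prove that only these two behaviors occur: acceleration is possible if and only if columns with equal supports are proportional.
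\end{abstract}

\section{INTRODUCTION}

Network utility maximization (NUM) describes how the links of a data network or a power grid should be shared among users with private preferences \cite{kelly}. Its standard solution is by pricing. A coordinator announces a price for each link, the users choose their consumption, and the prices are revised in light of the loads.

The speed of this process is well understood when the loads along the way do not matter. After $T$ rounds, the dual subgradient method has suboptimality ${\cal O}(1/\sqrt T)$ \cite{nedic}. For strongly concave utilities, accelerated methods reach ${\cal O}(1/T)$ for the last iterate \cite{beck} and ${\cal O}(1/T^2)$ for an average \cite{necoara}, and cutting-plane methods converge geometrically \cite{bubeck}. These guarantees allow a link to be overloaded in every round.

Turan and Alizadeh \cite{sdgm} pointed out that this is unacceptable when each posted price leads to physical consumption. Their safe dual gradient method (SDGM) never overloads a network with a binary routing matrix, and its regret bound corresponds to a rate of ${\cal O}(1/\sqrt T)$. They identified a trade-off between feasibility and speed, and asked whether their method can be accelerated and whether general constraint matrices can be handled.

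In this paper, we determine that trade-off by giving the coordinator a budget of $V$ overloaded rounds. The case $V=0$ is the setting of \cite{sdgm}. A positive budget models an operator who may order emergency curtailment, but only a few times. The central question is whether a budget that \emph{does not grow with the target accuracy} can improve the rate. The answer depends on the constraint matrix, which ties the two questions of \cite{sdgm} together. We prove the following:
\begin{itemize}
\item On every binary network with $r$ distinct routes, the RSM attains the rate ${\cal O}(1/T^k)$ with at most $r(k-1)$ overloads. Thus it attains ${\cal O}(1/T)$ with none, and the accelerated rate ${\cal O}(1/T^2)$ with $r$. The same holds for every nonnegative matrix whose columns with equal supports are proportional.
\item If $\nu$ users have disjoint routes, the rate ${\cal O}(1/T^k)$ requires $\nu(k-1)$ overloads. In particular, no strictly safe method attains the accelerated rate.
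\item If two columns have equal supports without being proportional, and every link has a local user, then accuracy $\eps$ takes $2^{-{\cal O}(V+1)}/\eps$ rounds. No finite budget improves the rate. An example is
\begin{equation}\label{eq:example}
A=\begin{bmatrix}1&2&1&0\\0&1&2&1\end{bmatrix}.
\end{equation}
\end{itemize}

The difficulty in a network is that an overload is ambiguous. It shows that some user of a link pays too little, but not which one. The RSM removes the ambiguity by exploring the routes in order of inclusion, each in the configuration that leaves it the most room. One overload then settles a route at the current resolution. For \eqref{eq:example}, we construct utilities for which the ambiguity returns at every scale.

\noindent\textbf{Related work:} Three lines of work are closest to ours.
\begin{enumerate}
\item \emph{Safe pricing and safe exploration:} Feasible dual iterations for a single resource were studied in \cite{magnusson}. The method of \cite{spnum} treats general convex constraints with ${\cal O}(\log T)$ regret and a rate of ${\cal O}(\log T/T)$, using individual prices and utilities with Lipschitz Hessians. Bandit feedback is considered in \cite{bandit}, and the idea of growing a certified safe region appears in \cite{sui}. Online optimization with long-term constraints \cite{mahdavi} bounds the accumulated size of the violations. We know of no earlier work relating their number to the convergence rate in a network.
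\item \emph{Search with costly overshoot:} On one link, our problem is a version of the classical egg-dropping puzzle \cite[Ch.~2, Ex.~8]{kt}. Related one-dimensional searches arise in congestion control \cite{karp} and posted pricing \cite{kl}. Our use of successively finer sweeps and the counting proof of Theorem~\ref{thm:count} come from this tradition. The new results are that the one-link trade-off survives arbitrary binary coupling, and that it fails for \eqref{eq:example}.
\item \emph{Proximity and scaling:} Lemma~\ref{lem:prox} adapts the proximity arguments of \cite{cook,hs}. The scaling algorithms built on them may evaluate the objective anywhere, whereas most of our work goes into making the evaluations safe.
\end{enumerate}

\noindent\textbf{Paper Organization:} Section~\ref{sec:setup} states the problem. Section~\ref{sec:rsm} presents the RSM, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bounds and the dichotomy.

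\noindent\textbf{Notation and Basic Definitions:} We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$th unit vector, and $A_i$ for the $i$th column of $A$. Inequalities, minima and maxima of vectors are componentwise. A function $f$ is $\mu$-strongly concave if $f(x)+\mu x^2/2$ is concave. It need not be differentiable.

\begin{definition}
A nonzero vector of a linear subspace is \textbf{elementary} if its support is minimal among such vectors. The \textbf{circuit imbalance} of the subspace is the largest ratio between the absolute values of two nonzero entries of an elementary vector.
\end{definition}

Every vector $d$ of an $m$-dimensional subspace is a sum of at most $m$ elementary vectors that \emph{conform} to $d$, meaning that each of their entries lies between $0$ and the corresponding entry of $d$ \cite{rockafellar,env}.

\section{PROBLEM SETUP}\label{sec:setup}

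A network has $m$ links, $n$ users, and a matrix $A\in\mathbb R_+^{m\times n}$ with no zero column. The NUM problem is
\begin{equation}\label{eq:num}
f^\star=\max_{x_i\in[\underline x_i,\overline x_i]}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax\le c .
\end{equation}
At price $p$, user $i$ demands $x_i(p)=\argmax_{x_i}\{f_i(x_i)-px_i\}$. For link prices $\lambda\ge0$, we write $x(\lambda)=(x_i(A_i^T\lambda))_{i\in[n]}$.

\begin{assumption}\label{ass:sc}
Each $f_i$ is continuous, increasing and $\mu$-strongly concave.
\end{assumption}

Hence each $x_i(\cdot)$ is nonincreasing and $1/\mu$-Lipschitz.

\begin{assumption}\label{ass:choke}
We have $A\underline x\le c$, and there is a price $\lbar$ such that $x_i(A_{ji}\lbar)=\underline x_i$ whenever $A_{ji}>0$.
\end{assumption}

Such a price exists when marginal utilities are bounded, which is the sufficient condition offered in \cite{sdgm} for a safe initial price.

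An algorithm knows $A$, $c$, $\mu$ and $\lbar$. In each round it posts some $\lambda\ge0$ and observes $Ax(\lambda)$. The round is an \emph{overload} if $Ax(\lambda)\not\le c$. After at most $T$ rounds, it outputs a price vector.

\begin{definition}
A price vector $\lambda$ is an \textbf{$\eps$-solution} if $Ax(\lambda)\le c$ and $f^\star-f(x(\lambda))\le\eps$. Fix $A$, $\mu$ and $\lbar$. Let $T_A(\eps,V)$ be the least $T$ for which some randomized algorithm, on every instance, causes at most $V$ overloads and outputs an $\eps$-solution with probability at least $1/2$. The cost of the rate $1/T^k$ is
\[
V_A(k)=\inf\{V:\ T_A(\eps,V)={\cal O}(\eps^{-1/k})\text{ as }\eps\to0\}.
\]
\end{definition}

\begin{definition}
The \textbf{route} of user $i$ is the support of $A_i$. A user is \textbf{local} if its route is a single link. The matrix $A$ is \textbf{route-determined} if users with the same route have proportional columns.
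\end{definition}

Every binary matrix is route-determined, while \eqref{eq:example} is not.

\section{ROUTE SWEEP METHOD}\label{sec:rsm}

Let $A$ be route-determined. List the distinct routes $S_1,\dots,S_r$ in order of nondecreasing size, and let $b_\ell$ be the common value of $A_i/\|A_i\|_1$ on route $S_\ell$. Define the demand of the route by
\[
D_\ell(\theta)=\sum_{i\text{ with route }S_\ell}\|A_i\|_1\big(x_i(\|A_i\|_1\theta)-\underline x_i\big).
\]
These functions are nonnegative and nonincreasing, and their Lipschitz constants sum to at most $L=\sum_i\|A_i\|_1^2/\mu$. In this section and the next, \emph{load} means the flexible part
\[
Ax(\lambda)-A\underline x=\sum_{\ell=1}^r b_\ell D_\ell(b_\ell^T\lambda).
\]
Let $\kappa$ be the circuit imbalance of the subspace of vectors $(g,b_1^Tg,\dots,b_r^Tg)$, $g\in\mathbb R^m$, and put $\Gamma=2m^2\kappa$. For binary $A$, Cramer's rule and Hadamard's inequality give $\kappa\le m^{1+m/2}$. If $A$ is totally unimodular, as in line networks and radial feeders, then $\kappa\le m$.

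Like the SDGM, the RSM uses a safety margin $\delta\ge0$. Its first round posts $\lbar\mathbf 1$, which reveals $\tilde c=c-A\underline x$, and it sets $c'=\max\{\tilde c-\delta\mathbf 1,0\}$. Links with $\tilde c_j<\delta$ are \emph{closed}: their price is replaced by $\lbar$ in every posted vector and in the output. Accordingly, we redefine $D_\ell\equiv0$ for routes through a closed link. Up to a constant, the dual function is then
\begin{equation}\label{eq:q}
q(\lambda)=c'^T\lambda-\sum_{\ell=1}^r\int_0^{b_\ell^T\lambda}D_\ell(\theta)\,d\theta .
\end{equation}
We call its minimizers over $\lambda\ge0$ \emph{equilibria}. At an equilibrium the load is at most $c'$, with equality on links of positive price. Since $\partial_jq=c'_j\ge0$ for $\lambda_j\ge\lbar$, there is an equilibrium in $[0,\lbar]^m$.

The RSM (Algorithm~\ref{alg:rsm}) keeps an equilibrium inside a box
\[
{\cal B}(u,w)=\{\lambda\ge0:\ u-w\mathbf 1\le\lambda\le u\}.
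\]
In each phase it records values of $D_1,\dots,D_r$ on descending grids and then shrinks the box. It relies on three ideas.

\begin{algorithm}[t]
\caption{Route Sweep Method}\label{alg:rsm}
\begin{algorithmic}[1]
\Require Integers $k,M\ge1$ and a margin $\delta\ge0$
\State Post $\lbar\mathbf 1$, compute $c'$, and set $u=\lbar\mathbf 1$, $w=\lbar$
\For{phase $1,\dots,k$}
\State Set $h=w/M$ and erase all records
\For{$\ell=1,\dots,r$}
\State $d=0$
\For{$s=0,\dots,M+m$}
\State $\theta=b_\ell^Tu+(m-s)h$; \textbf{break} if $\theta<0$
\State Maximize $R_\ell(\lambda)$ over $\lambda\ge0$, $b_\ell^T\lambda=\theta$
\State \textbf{break} if $R_\ell(\lambda)<d$\label{line:guard}
\State Post $\lambda|_\ell$; \textbf{break} if the load is $\not\le c'$\label{line:post}
\State Measure and record $d=D_\ell(\theta)$
\EndFor
\EndFor
\State Choose $\hat\lambda\in\argmin_{\lambda\in P}\hat q(\lambda)$
\State $w=\Gamma h$, \ $u=\min\{\hat\lambda+(w/2)\mathbf 1,\lbar\mathbf 1\}$
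\EndFor
\State \Return $u$
\end{algorithmic}
\end{algorithm}

\emph{1) Isolating a route.} Let $\lambda|_\ell$ agree with $\lambda$ on $S_\ell$ and equal $\lbar$ elsewhere. Its load is
\begin{equation}\label{eq:isolate}
\sum_{i:\,S_i\subseteq S_\ell}b_iD_i(b_i^T\lambda).
\end{equation}
Posting $\lambda|_i$ for all $S_i\subseteq S_\ell$ gives a triangular system that determines $D_\ell(b_\ell^T\lambda)$. This \emph{measurement} takes at most $r$ rounds, including the one for $\lambda|_\ell$. If the load of $\lambda|_\ell$ is at most $c'$, so are the other loads, since they are partial sums of \eqref{eq:isolate}.

\emph{2) Giving it the most room.} When route $\ell$ is swept, all routes inside it have already been swept. Let $U_i(\theta)$ be the smallest value of $D_i$ recorded at a price at most $\theta$, or $+\infty$ if there is none. Then $U_i\ge D_i$. The room available to route $\ell$ is
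\[
R_\ell(\lambda)=\min_{j\in S_\ell}\frac1{[b_\ell]_j}\Big[c'-\sum_{i:\,S_i\subsetneq S_\ell}b_iU_i(b_i^T\lambda)\Big]_j ,
\]
taken to be $-\infty$ if a term is infinite. It has finitely many values, so its maximum is attained. Among all ways to split the price $\theta$ over the links of the route, the RSM uses one with the most room.

\emph{3) Shrinking the box.} After the sweeps, let $\pi_\ell$ be the lowest recorded price of route $\ell$. Let $\hat D_\ell(\theta)$ be the value at the lowest recorded price that is at least $\theta$. Define $\hat q$ by \eqref{eq:q} with $\hat D_\ell$ in place of $D_\ell$. The next box is placed around a minimizer of $\hat q$ over
\[
P=\{\lambda\in{\cal B}(u,w):\ b_\ell^T\lambda\ge\pi_\ell-mh\text{ for all }\ell\}.
\]

\section{FEASIBILITY AND CONVERGENCE ANALYSIS}\label{sec:analysis}

We first count the overloads of the RSM, and then bound the suboptimality of its output.

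\subsection{Feasibility Analysis}

The key fact is that a sweep cannot stop before it is close to the equilibrium price of its route.

\begin{lemma}\label{lem:sweep}
Suppose a phase starts with an equilibrium $\lambda^\star\in{\cal B}(u,w)$, and let $p_\ell=b_\ell^T\lambda^\star$. Then the sweep of route $\ell$ records every grid price $\theta\ge p_\ell+(|S_\ell|-1)h$. In particular, it records its first price, and some price in $[p_\ell,p_\ell+|S_\ell|h]$.
\end{lemma}

\begin{proof}
The grid has spacing $h$ and runs from at least $p_\ell+mh$ to at most $p_\ell$. So the second claim follows from the first, which we prove by induction on $\ell$.

Suppose the sweep reaches a price $\theta\ge p_\ell+(|S_\ell|-1)h$. Consider $\lambda'=\lambda^\star+(\theta-p_\ell)\mathbf 1$, which satisfies $b_\ell^T\lambda'=\theta$. If $S_i\subsetneq S_\ell$, then $b_i^T\lambda'\ge p_i+|S_i|h$. By induction, route $i$ has a recorded price in $[p_i,b_i^T\lambda']$, so $U_i(b_i^T\lambda')\le D_i(p_i)$. The load of $\lambda^\star$ is at most $c'$, and therefore $R_\ell(\lambda')\ge D_\ell(p_\ell)$. The maximizer $\lambda$ chosen by the algorithm thus satisfies
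\[
R_\ell(\lambda)\ge D_\ell(p_\ell)\ge D_\ell(\theta)\ge d .
\]
The sweep passes line~\ref{line:guard}. By \eqref{eq:isolate} and $U_i\ge D_i$, the load of $\lambda|_\ell$ is at most $c'$. The sweep also passes line~\ref{line:post}, and $\theta$ is recorded.
\end{proof}

The next lemma shows that the records locate an equilibrium to within a constant number of grid steps, however steep or flat the demands are.

\begin{lemma}\label{lem:prox}
Let $P$ be a nonempty polytope defined by upper and lower bounds on the $\lambda_j$ and the $b_\ell^T\lambda$. Let $\hat q$ be formed from nonincreasing functions $\hat D_\ell$ such that, for some $E>0$,
\begin{equation}\label{eq:sandwich}
D_\ell(\theta+E)\le\hat D_\ell(\theta)\le D_\ell(\theta)\quad\text{for all }\theta\in b_\ell^TP .
\end{equation}
If $\hat\lambda$ minimizes $\hat q$ over $P$, then some minimizer $\lambda^\star$ of $q$ over $P$ satisfies $\|\hat\lambda-\lambda^\star\|_\infty\le m\kappa E$.
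\end{lemma}

\begin{proof}
Take a minimizer $\lambda^\star$ closest to $\hat\lambda$ in the $1$-norm, and suppose $v=\hat\lambda-\lambda^\star$ has $\|v\|_\infty>m\kappa E$. Write $(v,b_1^Tv,\dots,b_r^Tv)$ as a sum of at most $m$ conforming elementary vectors. One of them, $(g,\gamma_1,\dots,\gamma_r)$, has $\|g\|_\infty>\kappa E$. Hence every nonzero $\gamma_\ell$ has $|\gamma_\ell|>E$. Choose $\tau\in(0,1)$ with $(1-\tau)|\gamma_\ell|\ge E$ for these $\ell$. By conformity, $\lambda^\star+\tau g$ and $\hat\lambda-\tau g$ lie in $P$.

Fix $\ell$ and write $p=b_\ell^T\lambda^\star$, $\hat p=b_\ell^T\hat\lambda$ and $t=\tau|\gamma_\ell|$. If $\gamma_\ell>0$, then $\hat p-t\ge p$. If $\gamma_\ell<0$, then $\hat p+E\le p-t$. In these two cases, \eqref{eq:sandwich} gives respectively
\[
\int_p^{p+t}\!\!D_\ell\ge\int_{\hat p-t}^{\hat p}\!\!\hat D_\ell,\qquad
\int_{p-t}^{p}\!\!D_\ell\le\int_{\hat p}^{\hat p+t}\!\!\hat D_\ell .
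\]
Summing over $\ell$ yields
\[
q(\lambda^\star+\tau g)-q(\lambda^\star)\le\hat q(\hat\lambda)-\hat q(\hat\lambda-\tau g)\le0 .
\]
So $\lambda^\star+\tau g$ is a minimizer closer to $\hat\lambda$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:safe}
Every box of the RSM contains an equilibrium. Each phase has at most $r$ overloads, and a phase with $Lh\le\delta$ has none.
\end{proposition}

\begin{proof}
The first box contains an equilibrium. If the current box contains one, then so does $P$, by Lemma~\ref{lem:sweep}. All minimizers of $q$ over $P$ are therefore equilibria. The recorded prices are consecutive grid points starting from the top, so \eqref{eq:sandwich} holds with $E=mh$. Lemma~\ref{lem:prox} gives an equilibrium in $[0,\lbar]^m$ within $\Gamma h/2$ of $\hat\lambda$. It lies in the next box.

A sweep ends at the first load that is not bounded by $c'$, so it causes at most one overload. By Lemma~\ref{lem:sweep}, this does not happen at its first price. Thus, in that round, $R_\ell(\lambda)\ge d=D_\ell(\theta+h)$. The load on link $j$ is at most
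\[
c'_j+[b_\ell]_j\big(D_\ell(\theta)-D_\ell(\theta+h)\big)\le c'_j+Lh .
\]
If $Lh\le\delta$, this is at most $\tilde c_j$ on every open link. Closed links carry no load.
\end{proof}

\subsection{Convergence Analysis}

We can now state the guarantee of the RSM.

\begin{theorem}\label{thm:upper}
Let $A$ be route-determined, $k\ge1$ an integer, and $\eps>0$. Set
\[
M=\Big\lceil\Gamma\big(2L\lbar^2/\eps\big)^{1/k}\Big\rceil,\qquad
\delta=\frac{L\lbar}{\Gamma}\Big(\frac\Gamma M\Big)^k .
\]
Then the RSM outputs an $\eps$-solution after at most $1+kr^2(M+m+1)$ rounds, of which at most $r(k-1)$ are overloads.
\end{theorem}

\begin{proof}
There are $kr$ sweeps, each with at most $M+m+1$ prices and at most $r$ rounds per price. The final width is $w=\lbar(\Gamma/M)^k$, and the last phase has $Lh=Lw/\Gamma=\delta$. Proposition~\ref{prop:safe} gives the overload count and an equilibrium $\lambda^\star$ with $u-w\mathbf 1\le\lambda^\star\le u$. Since demands are nonincreasing, $x(u)$ is feasible.

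Set the prices of closed links to $\lbar$ in both $u$ and $\lambda^\star$. Under $\lambda^\star$, every link with a positive price has slack at most $\delta$. By weak duality,
\begin{align*}
f^\star&\le f(x(\lambda^\star))+\lambda^{\star T}(c-Ax(\lambda^\star))\\
&\le f(x(\lambda^\star))+m\lbar\delta .
\end{align*}
Since $x(u)$ is the users' best response to $u$,
\[
f(x(\lambda^\star))-f(x(u))\le u^TA\big(x(\lambda^\star)-x(u)\big)\le\lbar Lw .
\]
Hence the suboptimality is at most
\begin{equation}\label{eq:subopt}
\lbar(m\delta+Lw),
\end{equation}
which is at most $2\lbar Lw\le\eps$.
\end{proof}

The RSM never uses the size of an overload, so demand may be curtailed in those rounds. If $\mu$ is unknown, it can be run with $\delta=0$ and any $M$. By \eqref{eq:subopt}, it then has the same rate with at most $rk$ overloads.

The factor $\Gamma$ can be exponential in $m$. At the cost of more overloads, still independent of $\eps$, the dependence on the network becomes polynomial.

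\begin{corollary}\label{cor:poly}
For every binary $A$ and integer $k\ge1$, an $\eps$-solution can be found with $k\,\mathrm{poly}(m,r)$ overloads in $k\,\mathrm{poly}(m,r)\lceil(L\lbar^2/\eps)^{1/k}\rceil$ rounds.
\end{corollary}

\begin{proof}
Run the RSM with $\delta=0$ and $M=\lceil(L\lbar^2/\eps)^{1/k}\rceil$. After each phase, we shrink the box by a further factor $\Gamma$, so that the final width is $\lbar/M^k$ and \eqref{eq:subopt} is at most $\eps$. It suffices to do this in $\mathrm{poly}(m,r)$ rounds, which may all be overloads.

Put $E=w/\Gamma^2$ and $\hat D_\ell(\theta)=D_\ell(E\lceil\theta/E\rceil)$. By Lemma~\ref{lem:prox}, it is enough to find the lexicographically smallest minimizer $v^\star$ of $\hat q$ on the box. As $\hat q$ is piecewise linear with known breakpoints, $v^\star$ belongs to a known set $Y$ of at most $(r(\Gamma^2+1)+2m)^m$ vertices. A subgradient $g$ of $\hat q$ at a point $y$ of the box costs $r$ measurements. It eliminates every $v$ for which $(g^T(v-y),v-y)$ is lexicographically positive.

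We take $y$ to be a centerpoint, as in \cite{basu}. By Helly's theorem, some $y$ lies in the convex hull of every subset of $Y$ with more than $m|Y|/(m+1)$ points. The survivors other than $y$ lie in a convex set that omits $y$, so at most $m|Y|/(m+1)+1$ points survive. After ${\cal O}(m^2\log(r\Gamma))$ steps, at most $m+1$ remain. Querying the midpoint of two of them eliminates one, so $m$ more steps identify $v^\star$. Finally, $\log\Gamma={\cal O}(m\log(2m))$.
\end{proof}

These results bound the number of rounds. Maximizing $R_\ell$ is a nonconvex problem, which can be solved by enumerating a hyperplane arrangement in dimension $|S_\ell|$. We do not claim polynomial computation time for long routes.

\section{LOWER BOUNDS}\label{sec:lower}

Both lower bounds hold even if the algorithm observes each individual demand. Users that are not mentioned have $\underline x_i=\overline x_i=0$, and links that are not mentioned have capacities that are never reached. We may change the units of money, of each user's consumption, and of each link's load. This changes $\mu$ and $\eps$ by factors depending only on $A$ and $\lbar$. In particular, we may assume that demands which vanish at prices $p\ge2$ satisfy Assumption~\ref{ass:choke}.

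\subsection{The Cost of Each Order of Convergence}

\begin{theorem}\label{thm:count}
Suppose $\nu\ge1$ users have pairwise disjoint routes. Then $T_A(\eps,V)=\Omega(\eps^{-\nu/(\nu+V)})$ for every $V$. Consequently, $V_A(k)\ge\nu(k-1)$.
\end{theorem}

\begin{proof}
Put $\eta=2\eps$, $\zeta=2\mu\eta$ and $N=\lfloor1/\zeta\rfloor$. Give each of these users the utility $v_ix-\mu x^2/2$ on $[0,2\eta]$, with the $v_i$ independent and uniform on $\{1+\zeta,\dots,1+N\zeta\}$. Choose the capacities so that feasibility means $x_i\le\eta$ for all $i$.

User $i$ demands $0$ at prices $p\ge v_i$. At prices $p\le v_i-\zeta$ it demands $2\eta$ and causes an overload. Call a price between these a \emph{hit}. A price known to be a hit identifies $v_i$. Marginal utilities are at least $1$, so an $\eps$-solution is a hit for every user.

Fix the random choices of the algorithm, and regard its output as round $T+1$. A successful run can be replayed, and $v$ recovered, from two lists. The first gives the round of each user's first hit. The second gives the at most $V$ overloaded rounds and the users that demand $2\eta$ in each. Counting these lists and averaging over the random choices gives
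\[
N^\nu/2\le(T+1)^\nu\big(2^\nu(T+1)\big)^V .
\]
Thus $T+1\ge2^{-\nu}N^{\nu/(\nu+V)}$.
\end{proof}

With $V=0$, this rules out any rate better than $1/T$ on every network, already for quadratic utilities. With $r$ disjoint routes, it matches the overload count of Theorem~\ref{thm:upper} exactly.

\subsection{Networks That Cannot Be Accelerated}

\begin{theorem}\label{thm:hard}
Suppose every link has a local user and $A$ is not route-determined. There is $\gamma>0$, depending only on $A$, $\mu$ and $\lbar$, such that
\[
T_A(\eps,V)+1\ge\gamma^{V+1}/\eps\qquad\text{for all }V\ge0,\ \eps>0 .
\]
\end{theorem}

We hide the optimal price at a leaf of a binary tree. At each level, a price that distinguishes the two children will almost always overload the network for one of them.

\emph{Reduction to two links.} Take two non-proportional columns with the same support, and call their users \emph{long}. Number the links so that the ratio of the two columns is largest on link $1$ and smallest on link $2$. After a change of units, the local users of these links have columns $e_1$ and $e_2$, and the long users restricted to these links have columns
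\[
a_1=(\alpha,\beta),\quad a_2=(\beta,\alpha),\qquad\alpha>\beta>0,\quad\alpha+\beta=1 .
\]
Given $\lambda$, define $y\in\mathbb R^2$ by requiring that long user $i$ face the price $a_i^Ty$. By the choice of links $1$ and $2$, the pair of coefficients on any other link is a nonnegative combination of $(\alpha,\beta)$ and $(\beta,\alpha)$. Therefore $y\ge(\lambda_1,\lambda_2)$.

\emph{The instances.} Set $\sigma=\alpha-\beta$ and
\[
\rho=\frac{\beta^2\sigma}{16},\quad K=24V+4,\quad\eta=\frac{8\eps}{\beta\rho^{2K}},\quad\zeta=2\mu\eta .
\]
We may assume $\zeta\le\rho^{K+1}$, since otherwise $\gamma^{V+1}/\eps\le1$ for a suitable $\gamma$. For each level $s\in[K]$, draw $\omega_s\in\{1,2\}$ and $\tau_s\in[\alpha+\beta/2,1]$ uniformly and independently. Define
\begin{gather*}
y^0=(1,1),\qquad y^s=y^{s-1}+\rho^se_{\omega_s},\\
v_{i,s}=a_i^Ty^{s-1}+\tau_s\rho^s\,\mathbb I\{\omega_s=i\}.
\end{gather*}
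Summing a geometric series and using $3\rho<\beta/2$, we obtain, for $1\le l<s\le K+1$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:nest}
a_i^Ty^{s-1}+\rho^s+\zeta\le a_i^Ty^l+3\rho^{l+1}<a_i^Ty^{l-1}+\tau_l\rho^l .
\end{equation}
In particular, the window $W_{i,s}=a_i^Ty^{s-1}+[0,\rho^s]$ contains $v_{i,s'}$ for all $s'\ge s$.

Let $\Sigma$ be the set of subset sums of $\{1,\rho,\dots,\rho^K\}$, and let $Z=\max\Sigma$. For $p\ge0$, let $\lfloor p\rfloor_\Sigma$ be the largest element of $\Sigma$ not exceeding $p$. Define the step functions
\[
G_i(p)=\eta\sum_{s=1}^K\rho^s\,\mathbb I\{p<v_{i,s}\},\quad H(p)=\eta\sigma(Z-\lfloor p\rfloor_\Sigma).
\]
At price $p$, long user $i$ demands the average of $G_i$ over $[p,p+\zeta]$. Each of the two local users demands the average of $H$ over $[p,p+\zeta]$. Links $1$ and $2$ have capacity $c_0=\eta\alpha(Z-1)$.

Each of these demands $x(\cdot)$ is nonincreasing, has Lipschitz constant at most $2\eta/\zeta=1/\mu$, and vanishes for $p\ge2$. It arises from the utility $\int_0^x\sup\{p:x(p)\ge t\}\,dt$ on $[0,x(0)]$, which satisfies Assumption~\ref{ass:sc}.

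Post $y^K$ on links $1$ and $2$, and zero elsewhere. By \eqref{eq:nest} with $s=K+1$, long user $i$ demands $\eta(y_i^K-1)$. Local user $j$ demands $\eta\sigma(Z-y_j^K)$. Since $y_1^K+y_2^K=Z+1$, both loads equal $c_0$. This price vector is therefore optimal.

For any price vector, we write $z=y+(\zeta,\zeta)$. The long users then demand at least $G_i(a_i^Tz)$, and the local users at least $H(z_j)$.

\begin{lemma}\label{lem:trap}
Let $s\in[K]$, and let $j$ be the index of the smaller coordinate of $z-y^{s-1}$, with ties resolved in favor of $1$. If $\min_ia_i^T(z-y^{s-1})<\tau_s\rho^s$ and $\omega_s=j$, then link $j$ is overloaded.
\end{lemma}

\begin{proof}
By symmetry, let $j=1$. Since $\alpha>\beta$, the minimum is attained at $i=1$. Together with \eqref{eq:nest}, this gives $a_1^Tz<v_{1,l}$ for every $l\le s$ with $\omega_l=1$.

Now let $l$ be the first level below $s$ with $\omega_l=2$ and $a_2^Tz\ge v_{2,l}$. If there is none, let $l=s+1$. Each $G_i(a_i^Tz)$ includes all terms of levels below $l$ that are present at the optimum. So the long users load link $1$ by at least their optimal load minus $2\eta\rho^l$.

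We claim that $z_1<y_1^{l-1}$. If $l=s+1$, this follows from
\[
z_1-y_1^{s-1}\le a_1^T(z-y^{s-1})<\rho^s .
\]
If $l<s$, put $g=z-y^l$. Then $a_1^Tg<3\rho^{l+1}$ by \eqref{eq:nest}, and $a_2^Tg\ge(\tau_l-\alpha)\rho^l\ge\beta\rho^l/2$. Hence
\[
\sigma g_1=\alpha\,a_1^Tg-\beta\,a_2^Tg<(3\rho-\beta^2/2)\rho^l<0 .
\]
As $y_1^l=y_1^{l-1}$, the claim follows.

The number $y_1^{l-1}\in\Sigma$ uses only the powers $1,\dots,\rho^{l-1}$. Every smaller element of $\Sigma$ is thus smaller by at least $\rho^{l-1}/2$. So the local user demands at least $\eta\sigma\rho^{l-1}/2$ more than at the optimum. The load on link $1$ exceeds $c_0$ by at least $\eta\rho^{l-1}(\sigma/2-2\rho)>0$.
\end{proof}

We now prove Theorem~\ref{thm:hard} by showing that an overload reveals a constant number of levels on average.

\begin{proof}
Fix the random choices of an algorithm that uses $T$ rounds. We divide its run into stages, and expose the pairs $(\omega_s,\tau_s)$ in order. At the start of each stage, the observations so far and the decision to stop exposing will be functions of the exposed levels. The hidden levels therefore keep their original distribution.

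Let $s$ be the first hidden level. For a posted price, put $\xi=\min_ia_i^T(z-y^{s-1})$. Call the price \emph{high} if $\xi\ge\tau_s\rho^s+\zeta$, a \emph{dive} if $\xi<\tau_s\rho^s$, and a \emph{graze} otherwise. The stage ends at the first price that is not high.

At a high price, \eqref{eq:nest} shows that no hidden level contributes to any demand. Given the exposed levels, the prices of the stage thus form an initial segment of a fixed sequence of length at most $T$. The point where this sequence is cut depends on $\tau_s$ alone. It follows that the stage ends in a graze with probability at most $2T\zeta/(\beta\rho^s)$. We stop the analysis at a graze, or when all levels are exposed. There are at most $K$ stages, so
\begin{equation}\label{eq:graze}
\Pr(\text{a graze occurs})\le\frac{2KT\zeta}{\beta\rho^K}.
\end{equation}

Condition on $\tau_s$, and suppose the stage ends in a dive. Its price is independent of $\omega_s,\omega_{s+1},\dots$. By Lemma~\ref{lem:trap}, it is an overload with probability at least $1/2$. We expose level $s$, and keep exposing the next level $s'$ as long as $[a_i^Ty,a_i^Ty+\zeta]$ meets $W_{i,s'}$ for some $i$. When we stop, each of these two intervals lies entirely above or entirely below the window that contains its user's hidden thresholds. The observed demands are then determined by the exposed levels, as required.

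For $t\ge1$, the $2^t$ possible windows $W_{i,s+t}$ have left endpoints at least $\sigma\rho^{s+t-1}/2>\rho^{s+t}+\zeta$ apart. An interval of length $\zeta$ meets at most one of them. Thus the dive exposes level $s+t$ with probability at most $2\cdot2^{-t}$, and it exposes at most $3$ levels in expectation. Summing over the stages,
\[
\mathbb E[\text{exposed levels}]\le3\,\mathbb E[\text{dives}]\le6\,\mathbb E[\text{overloads}]\le6V .
\]
So more than $24V$ levels are exposed with probability at most $1/4$.

Suppose there is no graze and at most $24V$ levels are exposed. Then $\omega_{K-3}$, $\omega_{K-2}$ and $\omega_{K-1}$ are still uniform and independent of the output. Assume the output is an $\eps$-solution. Let $i=\omega_K$, $p=a_i^Ty$ and $p^\star=a_i^Ty^K$. The suboptimality of a feasible allocation is at least the sum of the users' losses in surplus at the optimal prices. Each loss is nonnegative, and that of long user $i$ is
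\[
\int_{p^\star}^{p}\big(x_i(t)-x_i(p)\big)\,dt .
\]
If $p\ge v_{i,K}$, this is at least
\[
\eta\rho^K(v_{i,K}-\zeta-p^\star)\ge\eta\beta\rho^{2K}/4=2\eps .
\]
Hence $p<v_{i,K}$. By \eqref{eq:nest}, $a_i^T(z-y^{l-1})<\tau_l\rho^l$ for every $l<K$. Since the output is feasible, Lemma~\ref{lem:trap} forces each such $\omega_l$ to differ from an index determined by the output and $\omega_1,\dots,\omega_{l-1}$. For the three hidden levels above, this has probability $1/8$.

The success probability is therefore at most $3/8$ plus the bound in \eqref{eq:graze}. This remains true after averaging over the random choices of the algorithm. Success with probability $1/2$ requires
\[
T\ge\frac{\beta\rho^K}{16K\zeta}=\frac{\beta^2\rho^{3K}}{256K\mu\,\eps},
\]
which is at least $\gamma^{V+1}/\eps$ for a suitable $\gamma$.
\end{proof}

Theorems~\ref{thm:upper}--\ref{thm:hard} combine into the following classification.

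\begin{theorem}[Dichotomy]
Let $A\ge0$ have a local user on every link. If $A$ is route-determined, then
\[
m(k-1)\le V_A(k)\le r(k-1)\quad\text{for every integer }k\ge1 .
\]
Otherwise, $V_A(k)=\infty$ for every real $k>1$.
\end{theorem}

\begin{remark}
In the second case, any rate $1/T^k$ with $k>1$ needs $\Omega(\log(1/\eps))$ overloads. This order suffices for every $A\ge0$. Form \eqref{eq:q} with one term per user and $\delta=\eps/(4m\lbar)$, after lowering any unreachable capacity to a constant. The gradient of $q$ is observed and $L$-Lipschitz. Within ${\cal O}(\log(1/\eps))$ rounds, the center-of-gravity method \cite[Thm.~2.1]{bubeck} posts some $\lambda\in[0,\lbar]^m$ with $q(\lambda)-q(\lambda^\star)\le\min\{\delta^2/(2L),\eps/4\}$. Smoothness gives $\|\nabla q(\lambda)-\nabla q(\lambda^\star)\|\le\delta$. Hence $Ax(\lambda)\le c$ and $\lambda^T(c-Ax(\lambda))\le\eps/4+2m\lbar\delta\le\eps$. Both conditions are observable, and they certify an $\eps$-solution.
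\end{remark}

\section{CONCLUSIONS}

We have characterized when a bounded number of overloads can accelerate pricing. Strict safety limits the worst-case rate to $1/T$. On binary networks, each additional order of convergence costs at most one overload per route. If two users load the same links in different proportions and those links also have local users, no bounded number of overloads helps. The binary assumption of \cite{sdgm} thus affects what is achievable, beyond simplifying the analysis.

Several questions remain. The exact cost per order on a given network lies between $m$ and $r$, and we have not determined it. The classification does not cover all matrices without local users, or matrices with negative entries. Finally, the RSM is centralized and measures loads, and we do not know whether its trade-off can be reached by link-local sign updates like those of the SDGM.

\end{document}
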